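\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\SD}{\Sigma_{\mathcal D}}

\begin{document}

\title{Data-Driven Sub-Optimal LQ Regulators for Linear Input-Delay Systems: Exact Informativity Conditions and Growth of the Guaranteed Cost with the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies sub-optimal linear quadratic (LQ) control of a discrete-time plant with a known input delay $d$, from input-state data whose noise obeys a quadratic matrix inequality.
For augmented state feedback with a common quadratic Lyapunov function, informativity is shown to be equivalent to $2d+2$ linear matrix inequalities (LMIs) whose order does not depend on $d$.
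We then admit all causal controllers and drop the Lyapunov function, assuming a positive definite state weight and uniformly bounded weights.
For every delay, a finite performance level is achievable if and only if the data have full rank and every consistent model is stabilizable.
Up to factors polynomial in $d$, the best level then lies between $\rho^{2d}(1+\sigma_-\rho^d)^2$ and $\rho^{2d}(1+\sigma_+\rho^d)^2$.
Here $\sigma_-$ and $\sigma_+$ are the inner and outer radii of the set of consistent models, and $\rho$ is the maximum of $1$ and their spectral radii.
If $\sigma_->0$ and $\rho>1$, a nonlinear controller attains the optimal exponential rate $\rho^{4d}$, whereas no linear controller achieves a finite level for large $d$.
\end{abstract}

\section{Introduction}

Direct data-driven control seeks a controller that works for every plant model that could have produced the measured response.
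The framework of \emph{data informativity}~\cite{inf} asks when the data permit such a design.
For noise described by a quadratic matrix inequality, the answer often takes the form of a linear matrix inequality (LMI)~\cite{slemma,qmi,petersen}.

Input delays are common when commands travel through a network or a transport process.
A known delay $d$ can be removed by appending the pending inputs to the state.
In this way, Ayaka, Namba, and Takaba~\cite[Theorem~2]{ant} obtained a sufficient LMI condition under which one augmented state feedback guarantees a prescribed linear quadratic (LQ) performance level for all models consistent with the data.
Their condition has $O(d^2)$ unknowns and relies on a Lyapunov matrix common to all these models.
When it is infeasible, it does not tell whether another controller could succeed, or at what cost.

In this paper, we first replace this condition by a necessary and sufficient one with $O(d)$ unknowns.
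We then study the best level $\gamma_d^*$ that \emph{any} causal controller can guarantee.
For a positive definite state weight and uniformly bounded weights, we determine exactly when $\gamma_d^*$ is finite, and prove that in this case
\[
c\,d^{-2n}\rho^{2d}(1+\sigma_-\rho^d)^2\le\gamma_d^*\le C d^{\kappa}\rho^{2d}(1+\sigma_+\rho^d)^2 .
\]
Here $n$ is the state dimension, $\sigma_-$ and $\sigma_+$ are the inner and outer radii of the set of consistent models, and $\rho$ is the maximum of $1$ and their spectral radii.
The constants $c,C,\kappa$ do not depend on $d$.
The factor $\rho^{2d}$ is the price of the delay for a known plant.
Thus, on the exponential scale, any uncertainty with $\sigma_->0$ has the same effect as doubling the delay.

Several earlier works are close to ours.
Rueda-Escobedo, Fridman, and Schiffer~\cite{rfs} gave sufficient data-based LMIs for systems with uncertain delays.
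Dinh \emph{et al.}~\cite{dinh} recently gave a necessary and sufficient LMI for common-quadratic stabilization of single-input single-output delay systems from input-output data.
Their Lyapunov matrix has the augmented dimension, and they do not consider a performance index.

In model-based $H_\infty$ control, it is known that an input delay can be handled by Riccati equations of the original plant order~\cite{tadmor,zxd,hko}.
The min-max argument behind our first theorem comes from this literature; the closest work is that of Hashikura, Kojima, and Ohta~\cite{hko}.
We add a cost bound over the whole initial state, including the pending inputs, and an exact data-based formulation that is jointly convex in the multiplier and the inverse performance level.

For our second theorem, we borrow the idea of probing with large impulses before committing to a model from Chen and Hazan~\cite{ch}, who treat controllable plants without delay.
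Ho~\cite{ho} found the exact value of a scalar adaptive control problem, also without delay.
Exponential dependence on the delay for a known model appears in~\cite{yu}.
These works do not determine the joint effect of delay and model uncertainty on the guaranteed cost.

The contributions are as follows.
Firstly, informativity in the sense of~\cite{ant} is characterized by small LMIs, and a feedback gain is recovered from their solution in $O(d)$ operations.
Secondly, under the above assumption on the weights, we find the weakest condition on the data under which any controller guarantees a finite cost, and this condition does not involve the delay.
Thirdly, we construct a nonlinear controller whose guaranteed cost is optimal up to a polynomial in $d$ and the factor $(\sigma_+/\sigma_-)^2$.

Section~\ref{s2} formulates the problem, and Section~\ref{s3} prepares model-based tools.
Section~\ref{s4} derives the two main theorems.
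Section~\ref{s5} gives an example, and Section~\ref{s6} concludes the paper.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|z|_M^2=z^\top Mz$, and $\|z\|_{[a,b]}^2=\sum_{t=a}^b\|z_t\|^2$.
A strict inequality between quadratic forms is meant for all nonzero values of the free variables.

\section{Problem Formulation}\label{s2}

\subsection{Data-based System Description}

Consider the plant
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_{t-d},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
\end{equation}
where $\Theta=[A\ B]$ is unknown.
An experiment of length $T$ gives the data $\mathcal D=(X_+,X_-,U_-^d)$, whose columns are the successor states, the states, and the delayed inputs.
They satisfy $X_+=AX_-+BU_-^d+W_-$ with an unknown noise matrix $W_-$.
The next two assumptions are those of~\cite{ant}.

\begin{ass}\label{a1}
The dimension $n$ and the delay $d\ge1$ are known.
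\end{ass}

\begin{ass}\label{a2}
The noise satisfies $[I\ \,W_-]\,\Phi\,[I\ \,W_-]^\top\ge0$ for a given symmetric matrix $\Phi$ whose lower-right $T\times T$ block is negative definite.
\end{ass}

The set of consistent models is nonempty and is given by
\[
\SD=\{\Theta\mid [I\ \,\Theta]\,\Psi\,[I\ \,\Theta]^\top\ge0\},\qquad
\Psi=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-^d\end{bmatrix}\Phi
\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-^d\end{bmatrix}^\top .
\]
Partition $\Psi$ into blocks $\Psi_{ij}$ of sizes $n$ and $n+m$.
We say that the data have \emph{full rank} if $\left[\begin{smallmatrix}X_-\\U_-^d\end{smallmatrix}\right]$ has full row rank, or equivalently $\Psi_{22}<0$.
Otherwise this matrix has a left null vector $\zeta\ne0$, and
\begin{equation}\label{unb}
\Theta\in\SD\ \Longrightarrow\ \Theta+a\zeta^\top\in\SD\quad\forall a\in\mathbb R^n .
\end{equation}
For full-rank data, put $G=-\Psi_{22}^{-1}>0$, $\hat\Theta=[\hat A\ \hat B]=\Psi_{12}G$, and $\Omega=\Psi_{11}+\Psi_{12}G\Psi_{12}^\top$.
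Completing the square shows that $\Theta\in\SD$ if and only if $(\Theta-\hat\Theta)G^{-1}(\Theta-\hat\Theta)^\top\le\Omega$.
Hence $\Omega\ge0$ and, by~\cite[Theorem~3.3]{qmi},
\begin{equation}\label{ball}
\SD=\{\hat\Theta+E\Delta G^{1/2}\mid\|\Delta\|\le1\},\qquad E=\Omega^{1/2}.
\end{equation}
This compact convex set lies between the balls centered at $\hat\Theta$ with radii
\[
\sigma_-=\sqrt{\lambda_{\min}(\Omega)\lambda_{\min}(G)},\qquad \sigma_+=\sqrt{\|\Omega\|\,\|G\|}.
\]
We denote by $\rho$ the maximum of $1$ and the spectral radii of $A$ over $[A\ B]\in\SD$.

\subsection{Sub-Optimal Linear Quadratic Regulator Problem}

Let $v_t=u_{t-d}$ and $\xi_t=(x_t,v_t)$, so that $x_{t+1}=\Theta\xi_t$.
The augmented state is $X_t=(x_t,v_t,\dots,v_{t+d-1})$.
For $Q=\diag(Q_0,\dots,Q_d)\ge0$ and $R\ge0$, a controller \emph{achieves the level} $\gamma$ if
\begin{equation}\label{spec}
J:=\sum_{t=0}^\infty\big(|X_t|_Q^2+|u_t|_R^2\big)\le\gamma\|X_0\|^2\qquad\forall X_0,\ \forall\Theta\in\SD .
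\end{equation}
Define $R_t=Q_1+\dots+Q_{t+1}$ for $0\le t<d$ and $R_d=R_{d-1}+R$.
Put $H_t=\diag(Q_0,R_t)$ and $H=H_d$.
Collecting the terms that contain each input gives
\begin{equation}\label{shift}
J=\sum_{t<d}|\xi_t|_{H_t}^2+\sum_{t\ge d}|\xi_t|_H^2 .
\end{equation}

Under $u_t=KX_t$, write the closed loop as $X_{t+1}=\mathcal A_{cl}X_t$.
The following notion is Definition~2 of~\cite{ant}. It implies closed-loop stability and~\eqref{spec}.

\begin{deff}\label{d1}
The data are quadratically informative at level $\gamma$ if there exist $K$ and $0<S\le\gamma I$ such that
\begin{equation}\label{lyap}
\mathcal A_{cl}^\top S\mathcal A_{cl}-S+Q+K^\top RK<0\qquad\forall\Theta\in\SD .
\end{equation}
\end{deff}

We also consider the specification~\eqref{spec} on its own.

\begin{deff}
A causal controller is a sequence of maps $(X_0,x_1,\dots,x_t)\mapsto u_t$, $t\ge0$.
It is called linear if all these maps are linear.
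The infimum of the levels achieved by causal controllers is denoted by $\gamma_d^*\in[0,\infty]$.
\end{deff}

\section{Model-Based Tools for Sub-optimal LQR Synthesis}\label{s3}

\subsection{Reduction of the Delay}

Fix $\hat\Theta$, $E$, $G>0$, and a scalar $\lambda>0$.
For an auxiliary disturbance $\omega\in\mathbb R^n$, put
\[
x^+=\hat\Theta\xi+E\omega,\qquad
\ell_t(\xi,\omega)=|\xi|_{H_t}^2+\lambda|\xi|_G^2-\lambda\|\omega\|^2,\qquad \ell=\ell_d .
\]
The next lemma splits a dissipation inequality for the augmented state into inequalities for the original state.

\begin{lemma}\label{l1}
For $\gamma>0$, the following statements are equivalent.

\noindent{\rm(a)} There exist $K$ and $0<S<\gamma I$ such that
\begin{equation}\label{diss}
|X^+|_S^2-|X|_S^2+|X|_Q^2+|KX|_R^2+\lambda\big(|\xi|_G^2-\|\omega\|^2\big)<0,
\end{equation}
where $X=(x,v_0,\dots,v_{d-1})$, $\xi=(x,v_0)$, and $X^+=(x^+,v_1,\dots,v_{d-1},KX)$.

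\noindent{\rm(b)} There exist $F\in\mathbb R^{m\times n}$ and positive definite $n\times n$ matrices $P_1,\dots,P_{d+1}$ and $Y_0,\dots,Y_d$, with $Y_0=\gamma^{-1}I$ and $P_{d+1}=Y_d=:P$, such that
\begin{align}
|x^+|^2_{P^{-1}}+\ell(\xi,\omega)&<|x|^2_{P^{-1}},&&\xi=(x,Fx),\label{b1}\\
|x^+|^2_{P_1^{-1}}+\ell(\xi,\omega)&<0,&&\xi=0,\label{b2}\\
|x^+|^2_{P_{t+1}^{-1}}+\ell(\xi,\omega)&<|x|^2_{P_t^{-1}},&&\xi=(x,0),\ 1\le t\le d,\label{b3}\\
|x^+|^2_{Y_{t+1}^{-1}}+\ell_t(\xi,\omega)&<|x|^2_{Y_t^{-1}}+\gamma\|v\|^2,&&\xi=(x,v),\ 0\le t<d.\label{b4}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}, which also constructs $K$.
\end{proof}

\subsection{Predictor Feedback}\label{s32}

Let $\mathcal K$ be a compact set of stabilizable pairs.
In this sub-section, $C$ denotes constants that depend only on $\mathcal K$.
For $\Theta\in\mathcal K$, let $F_\Theta$ be the optimal delay-free LQ gain for identity weights.
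It is stabilizing and continuous in $\Theta$.
By compactness, there is $\theta\in(0,1)$ such that
\begin{equation}\label{unif}
\|F_\Theta\|\le C,\qquad\|(A+BF_\Theta)^k\|\le C\theta^k\qquad\forall\Theta\in\mathcal K,\ k\ge0 .
\end{equation}
If $\rho\ge1$ bounds the spectral radius of $A$, then
\begin{equation}\label{pow}
\|A^k\|\le C(k+1)^{n-1}\rho^k .
\end{equation}
Indeed, when the $k$-th power of a Schur form of $A$ is expanded, every product with at least $n$ strictly triangular factors vanishes.

Take any sequences $x_t,u_t$, not necessarily generated by the model $\Theta$.
Define the residual and the usual predictor (see e.g.~\cite{kk}) of this model by
\[
e_t(\Theta)=x_{t+1}-\Theta\xi_t,\qquad p_t(\Theta)=A^dx_t+\sum_{j=0}^{d-1}A^{d-1-j}Bv_{t+j}.
\]
Direct substitution gives
\begin{equation}\label{pred}
p_{t+1}=Ap_t+Bu_t+A^de_t,\qquad x_{t+d}=p_t+\sum_{j=0}^{d-1}A^{d-1-j}e_{t+j}.
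\end{equation}
Suppose that $u_t=F_\Theta p_t$ for $t\ge t_0$.
Then \eqref{unif}--\eqref{pred} and Young's convolution inequality yield
\begin{equation}\label{gain}
\|\xi\|_{[t_0+d,t_1]}\le C\|p_{t_0}\|+Cd^n\rho^d\|e\|_{[t_0,t_1]}\qquad\forall t_1\ge t_0+d .
\end{equation}
If $t_0=0$, we can bound $p_0$ and the first $d$ steps by~\eqref{pow}, and obtain
\begin{equation}\label{gain0}
\|\xi\|_{[0,t_1]}\le g\big(\|X_0\|+\|e\|_{[0,t_1]}\big)\quad\forall t_1\ge0,\qquad g=Cd^n\rho^d .
\end{equation}

\section{Data-Driven Sub-optimal LQR Synthesis}\label{s4}

\subsection{Augmented State Feedback}

Quadratic informativity requires full rank.
Indeed, \eqref{lyap} bounds $x_1$ uniformly over $\SD$, whereas \eqref{unb} makes $x_1$ unbounded for $\xi_0=\zeta$.
Suppose therefore that the data have full rank.
Since $\SD$ is compact, we may shrink $S$ slightly and require $S<\gamma I$ in Definition~\ref{d1}.

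The vectors $\omega=\Delta G^{1/2}\xi$ with $\|\Delta\|\le1$ fill the ball $\|\omega\|^2\le|\xi|_G^2$.
By~\eqref{ball}, the condition~\eqref{lyap} therefore says that the sum of the first four terms of~\eqref{diss} is negative whenever $(X,\omega)\ne0$ and $|\xi|_G^2-\|\omega\|^2\ge0$.
We use the strict S-lemma~\cite[Section~2.6.3]{boyd}.
It states that, if a quadratic form $f_1$ is positive somewhere, then a form $f_0$ is negative on $\{f_1\ge0\}\setminus\{0\}$ if and only if $f_0+\lambda f_1<0$ for some $\lambda\ge0$.
Setting $X=0$ in~\eqref{diss} excludes $\lambda=0$.
Thus quadratic informativity is equivalent to Lemma~\ref{l1}(a) for some $\lambda>0$.

It remains to express Lemma~\ref{l1}(b) by LMIs.
With $\alpha=1/\lambda$, define the following matrix of order $3n+2m$:
\[
\mathcal L(P',\Xi,H')=
\begin{bmatrix}P'-\alpha\Psi_{11}&-\alpha\Psi_{12}&0\\-\alpha\Psi_{12}^\top&-\alpha\Psi_{22}&0\\0&0&I\end{bmatrix}
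-\begin{bmatrix}0\\I\\H'^{1/2}\end{bmatrix}\Xi\begin{bmatrix}0\\I\\H'^{1/2}\end{bmatrix}^\top .
\]
Each of \eqref{b1}--\eqref{b4} has the form
\begin{equation}\label{one}
|\hat\Theta\Gamma\eta+E\omega|^2_{P'^{-1}}+\lambda|\Gamma\eta|_G^2+|\Gamma\eta|_{H'}^2<|\eta|^2_{Y^{-1}}+\lambda\|\omega\|^2
\end{equation}
with $\xi=\Gamma\eta$ and $P',Y>0$. For \eqref{b2}, take $\Gamma=0$.
The inequality~\eqref{one} says that
\[
\diag(P'^{-1/2},\alpha^{-1/2}I,I)
\begin{bmatrix}\hat\Theta\Gamma&E\\G^{1/2}\Gamma&0\\H'^{1/2}\Gamma&0\end{bmatrix}
\diag(Y^{1/2},\alpha^{1/2}I)
\]
has norm less than one.
The same statement for the transpose reads
\[
|\hat\Theta^\top y+G^{1/2}p+H'^{1/2}q|^2_{\Gamma Y\Gamma^\top}+\alpha\big(|y|_\Omega^2-\|p\|^2\big)<|y|_{P'}^2+\|q\|^2 .
\]
Replace $p$ by the variable $y'=\hat\Theta^\top y+G^{1/2}p$.
Then $|y|_\Omega^2-\|p\|^2=(y,y')^\top\Psi\,(y,y')$.
Hence \eqref{one} is equivalent to $\mathcal L(P',\Gamma Y\Gamma^\top,H')>0$.

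For~\eqref{b1}, the matrix $\Gamma Y\Gamma^\top$ is $\Xi_F=\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]P\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]^\top$.
By strictness, it can be replaced by $\Xi_F+\diag(0,\varepsilon I)>0$ for small $\varepsilon>0$.
Conversely, any $\Xi>0$ with upper-left block $P$ satisfies $\Xi\ge\Xi_F$ for $F=\Xi_{21}P^{-1}$, and $\mathcal L$ is decreasing in $\Xi$.
Finally, the middle block of $\mathcal L(P,\Xi,H)>0$ forces $\Psi_{22}<0$, so full rank need not be assumed.
We have proved the first main result.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\gamma>0$, and put $\mu=1/\gamma$.
The data are quadratically informative at level $\gamma$ if and only if there exist a scalar $\alpha>0$, a matrix $\Xi>0$ of order $n+m$, and positive definite matrices $P_1,\dots,P_d,Y_1,\dots,Y_{d-1}$ of order $n$ such that
\begin{align}
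\mathcal L(P,\Xi,H)&>0,\label{m1}\\
\mathcal L(P_{t+1},\diag(P_t,0),H)&>0,\qquad t=0,\dots,d,\label{m2}\\
\mathcal L(Y_{t+1},\diag(Y_t,\mu I),H_t)&>0,\qquad t=0,\dots,d-1.\label{m3}
\end{align}
Here $P$ is the upper-left $n\times n$ block of $\Xi$, $P_0=0$, $Y_0=\mu I$, and $P_{d+1}=Y_d=P$.
In this case, a feedback gain is obtained from the banded linear system~\eqref{kkt} in Appendix~\ref{appA}.
\end{thm}

The inequalities are affine in $\mu$ as well, so the best level is found by maximizing $\mu$.
This convex program has $O(dn^2+m^2)$ unknowns, compared with $O((n+md)^2)$ in~\cite{ant}.

\begin{remark}\label{r1}
Full-rank data are quadratically informative at some level if and only if \eqref{b1}--\eqref{b3} are solvable with $H=0$ and $\lambda=1$.
For necessity, drop $H$ and divide by $\lambda$.
Conversely, such a solution tolerates the weight $\varepsilon H$ for small $\varepsilon>0$, and division by $\varepsilon$ restores $H$.
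Then \eqref{b4} holds with $Y_t=P_{t+1}$ $(t\ge1)$ for large $\gamma$, because at $v=0$ it follows from~\eqref{b3}.
\end{remark}

\subsection{General Causal Feedback}\label{s42}

We now turn to $\gamma_d^*$ under one more assumption.

\begin{ass}\label{a3}
There are $q_-,q_+>0$, independent of $d$, such that $Q_0\ge q_-I$, $R\le q_+I$, and $Q_i\le q_+I$ for $i=0,\dots,d$.
\end{ass}

If the data do not have full rank, then \eqref{unb} and $J\ge q_-\|x_1\|^2$ give $\gamma_d^*=\infty$.
The same holds if some consistent model is not stabilizable, since an uncontrollable mode then fails to decay.
We therefore suppose that the data have full rank and that $\SD\subseteq\mathcal K$ for a compact set $\mathcal K$ of stabilizable pairs; one may take $\mathcal K=\SD$.

From now on, $c,C,\kappa$ denote positive constants that depend only on $n,m,\mathcal K,q_\pm$ and may change from line to line.
We write $a\lesssim b$ for $a\le Cd^\kappa b$.
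Note that $\rho\le C$ and $\sigma_+\le C$.

\paragraph{Lower bounds.}
For $X_0=(x_0,0)$, every controller gives $x_d=A^dx_0$.
Together with $J\ge q_-\|x_0\|^2$, this shows that
\begin{equation}\label{low1}
\gamma_d^*\ge q_-\rho^{2d}.
\end{equation}

Suppose next that $\rho>1$ and $\sigma_->0$.
Take $\Theta_*\in\SD$ whose state matrix has an eigenvalue $z_*$ of modulus $\rho$.
For $s\in(0,1]$, put $[A_s\ B_s]=(1-s)\Theta_*+s\hat\Theta$.
Since $|\det(z_*I-A_s)|\le Cs$, the matrix $A_s$ has an eigenvalue $z_0$ within distance $(Cs)^{1/n}$ of $z_*$.
Choose $s=cd^{-n}$ so that this distance is at most $1/(6d)$.
Bernoulli's inequality then gives $|z_0|^k\ge\rho^k/2$ for $k\le3d$.

By convexity, $\SD$ contains the ball of radius $s\sigma_-$ around $[A_s\ B_s]$.
In particular,
\[
[A_s\ \ \beta B_s]\in\SD\quad\text{for }|\beta-1|\le\delta,\qquad
\delta:=\frac{s\sigma_-}{1+\max_{\Theta\in\mathcal K}\|\Theta\|}\le1 .
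\]
Let $y$ be a complex unit vector with $y^*A_s=z_0y^*$.
Choose a real unit vector $x_0$ with $|y^*x_0|\ge1/\sqrt2$.
Fix a controller, start from $X_0=(x_0,0)$, and let $\psi_t(\beta)=y^*x_t$ for the plant $[A_s\ \beta B_s]$.
Then $\psi_t(0)=z_0^ty^*x_0$.
By the extremal property of the Chebyshev polynomial $T_k$, every polynomial $\psi$ of degree at most $k$ satisfies
\begin{equation}\label{cheb}
\max_{|\beta-1|\le\delta}|\psi(\beta)|\ge\frac{|\psi(0)|}{T_k(1/\delta)}\ge(\delta/2)^k|\psi(0)| .
\end{equation}
For complex coefficients, apply the real statement to the real part of a suitable rotation of $\psi$.

The states $x_0,\dots,x_d$ do not depend on $\beta$, and hence neither do $u_0,\dots,u_d$.
These are the only inputs of the controller that affect $x_{2d+1}$.
Therefore $\psi_{2d+1}$ is affine in $\beta$, even for a nonlinear controller.
Using \eqref{cheb} with $k=1$ and $J\ge q_-|\psi_{2d+1}|^2$, we get
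\begin{equation}\label{low2}
\gamma_d^*\ge c\,d^{-2n}\sigma_-^2\rho^{4d}.
\end{equation}
If $\rho=1$ or $\sigma_-=0$, this bound already follows from~\eqref{low1}.

If the controller is linear, induction on $t$ in $x_{t+1}=A_sx_t+\beta B_su_{t-d}$ shows that $x_t$ and $u_t$ are polynomials in $\beta$ of degree at most $\lfloor t/(d+1)\rfloor$.
Then \eqref{cheb} gives
\begin{equation}\label{lin}
\max_{|\beta-1|\le\delta}|\psi_{k(d+1)}(\beta)|\ge\frac1{\sqrt2}\Big(\frac{\delta|z_0|^{d+1}}2\Big)^k .
\end{equation}
The right-hand side is unbounded in $k$ if $\delta\rho^d>4$.
Thus no linear controller achieves a finite level when $\sigma_-\rho^d\ge Cd^n$ with $C$ large enough; for such $C$, this condition itself forces $\rho>1$.
This obstruction is a time-varying counterpart of the classical gain margin limitation~\cite{kt}.

\paragraph{Upper bound.}
To avoid relying on exact online identification, we allow noise in closed loop:
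\[
x_{t+1}=\Theta\xi_t+w_t,\qquad \Theta\in\SD,\qquad\sum_{t\ge0}\|w_t\|^2\le\nu^2 .
\]
Here $\nu\ge0$ is known, and \eqref{spec} corresponds to $\nu=0$.
Put
\[
h=(\|X_0\|^2+\nu^2)^{1/2},\quad N=m(n+1)+n,\quad\tau=d+N,\quad M=2C_0d^n\rho^dh ,
\]
where the constant $C_0$ is specified in~\eqref{sg}.

\begin{algo}[Probing predictor feedback]\label{alg}\leavevmode
\begin{enumerate}
\item For $0\le t<N$, let $u_t$ be $M$ times the $i$-th unit vector if $t=i(n+1)-1$ with $1\le i\le m$. Let $u_t=0$ otherwise.
\item For $N\le t<\tau$, apply $u_t=F_{\hat\Theta}\,p_t(\hat\Theta)$.
\item At $t=\tau$, choose $\tilde\Theta\in\SD$ minimizing $\sum_{k=d}^{\tau-1}\|x_{k+1}-\tilde\Theta\xi_k\|^2$.
\item For $t\ge\tau$, apply $u_t=F_{\tilde\Theta}\,p_t(\tilde\Theta)$.
\end{enumerate}
\end{algo}

If $h=0$, all signals vanish, so let $h>0$.
The plant need not be controllable, and $\tilde\Theta$ need not be close to $\Theta$.
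However, the part of the error that the input can excite is small.

\begin{lemma}\label{l2}
For any amplitude $M>0$ and all $t_1\ge\tau$,
\[
\|(\Theta-\tilde\Theta)\xi\|_{[\tau,t_1]}\le C\frac hM\|\xi\|_{[\tau,t_1]}+C\sigma_+\big(\|x_\tau\|+h\big),
\]
where $C$ does not depend on $M$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Let $\Lambda=\rho^d+\sigma_+\rho^{2d}$.
We first bound the signals up to time $\tau+d$, when the inputs of Step~4 reach the plant.
Write $\hat e_t,\hat p_t$ and $\tilde e_t,\tilde p_t$ for the residuals and predictors of $\hat\Theta$ and $\tilde\Theta$.
Both residuals are bounded by $2\sigma_+\|\xi_t\|+h$.

For $t<\tau$, we have $\|v_t\|\lesssim\rho^th$, because $\|v_t\|\le h$ for $t<d$ and $\|v_t\|\le M$ for $d\le t<\tau$.
The variation-of-constants formula and \eqref{pow} give
\begin{equation}\label{u1}
\|x_t\|\lesssim\rho^th\ \ (t\le\tau),\qquad\|\hat e_t\|\lesssim(1+\sigma_+\rho^t)h\ \ (t<\tau).
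\end{equation}
Since $\rho^N\le C$, the definition of the predictor gives $\|\hat p_N\|\lesssim\rho^dh$.
During Step~2, we have $\hat p_{t+1}=(\hat A+\hat BF_{\hat\Theta})\hat p_t+\hat A^d\hat e_t$.
By~\eqref{unif} and~\eqref{u1},
\begin{equation}\label{u2}
\|\hat p_t\|\lesssim\rho^d(1+\sigma_+\rho^t)h\lesssim\Lambda h\qquad(N\le t\le\tau).
\end{equation}
Because $v_{t+d}=F_{\hat\Theta}\hat p_t$ in Step~2, the first inequality in \eqref{u2} extends the bound $\|v_t\|\lesssim\rho^th$ to all $t<\tau+d$.
The argument for~\eqref{u1} then gives $\|\hat e_t\|+\|\tilde e_t\|\lesssim(1+\sigma_+\rho^t)h$ for all $t<\tau+d$.
Consequently, for either model and $t\le\tau$, the norm of the sum in~\eqref{pred} is
\[
\lesssim\ \sum_{j=0}^{d-1}\rho^{d-1-j}(1+\sigma_+\rho^{t+j})h\ \lesssim\ \Lambda h .
\]
Applying this to $\hat\Theta$ and using~\eqref{u2}, we obtain $\|x_t\|\lesssim\Lambda h$ for $\tau\le t\le\tau+d$.
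Applying it to $\tilde\Theta$, we obtain $\|\tilde p_\tau-x_{\tau+d}\|\lesssim\Lambda h$.
In summary,
\begin{equation}\label{u3}
\|\xi\|_{[0,\tau+d-1]}+\|\tilde p_\tau\|\lesssim\Lambda h .
\end{equation}

Now use \eqref{gain} for $\tilde\Theta$ with $t_0=\tau$.
Since $\tilde e_t=(\Theta-\tilde\Theta)\xi_t+w_t$, Lemma~\ref{l2} gives
\begin{equation}\label{sg}
\|\xi\|_{[\tau+d,t_1]}\le C_0d^n\rho^d\frac hM\|\xi\|_{[\tau,t_1]}+C\|\tilde p_\tau\|+Cd^n\rho^d\big(\sigma_+\|x_\tau\|+h\big).
\end{equation}
Here $C_0$ is the product of the constants in~\eqref{gain} and Lemma~\ref{l2}, and so does not depend on $M$.
Our choice of $M$ makes the first coefficient equal to $1/2$.
The other two terms are $\lesssim\Lambda h$ by~\eqref{u1} and~\eqref{u3}.
Adding~\eqref{u3}, absorbing the first term, and letting $t_1\to\infty$ gives $\|\xi\|_{[0,\infty]}\lesssim\Lambda h$.
In particular, $X_t\to0$.
By~\eqref{shift} and $H_t\le(d+1)q_+I$, we conclude that $J\lesssim\Lambda^2h^2$.

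\paragraph{Small uncertainty.}
Finally, suppose that $2g\sigma_+<1$, with $g$ as in~\eqref{gain0}.
Replace $Q$ by $Q+I$, put $\lambda=\|H\|/\|G\|$, and apply $u_t=KX_t:=F_{\hat\Theta}p_t(\hat\Theta)$ to $x_{t+1}=\hat\Theta\xi_t+E\omega_t$.
Then \eqref{gain0} gives
\[
\sum_{t=0}^{k}\ell(\xi_t,\omega_t)\le4\|H\|g^2\|X_0\|^2-\lambda(1-4g^2\sigma_+^2)\|\omega\|^2_{[0,k]} .
\]
The maximum of the left-hand side over $\omega$ is therefore a quadratic form in $X_0$.
It is bounded and nondecreasing in $k$, and its limit $V$ satisfies $V(X^+)+\ell(\xi,\omega)\le V(X)$.

Define $S$ by $|X|_S^2=V(X)-\varphi(X)$, with $\varphi\ge0$ as in Appendix~\ref{appA}.
Taking $\omega=0$ and $k=d-1$ gives $|X_0|_S^2\ge\lambda\sum_{t<d}|\xi_t|_G^2$, so $0<S\le4\|H\|g^2I$.
Taking $\omega=\Delta G^{1/2}\xi$ and using~\eqref{phi} gives the nonstrict form of~\eqref{lyap} for $Q+I$, and hence \eqref{lyap} for $Q$.
Since $\|H\|\le Cd$, the data are quadratically informative at level $Cd^{2n+1}\rho^{2d}$.

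Collecting these results, we arrive at the second main result.

\begin{thm}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold.
For every $d\ge1$, $\gamma_d^*$ is finite if and only if the data have full rank and every model in $\SD$ is stabilizable.
In this case, let $\mathcal K\supseteq\SD$ be a compact set of stabilizable pairs.
There exist $c,C,\kappa>0$, depending only on $n,m,\mathcal K,q_\pm$, for which the following statements hold.
\begin{enumerate}
\item[\rm(i)] The best level satisfies
\[
c\,d^{-2n}\rho^{2d}(1+\sigma_-\rho^d)^2\le\gamma_d^*\le Cd^\kappa\rho^{2d}(1+\sigma_+\rho^d)^2=:\bar\gamma_d .
\]
\item[\rm(ii)] Algorithm~\ref{alg} gives $X_t\to0$ and $J\le\bar\gamma_d(\|X_0\|^2+\nu^2)$ for every model in $\SD$, every $X_0$, and every closed-loop noise of energy at most the known bound $\nu^2$.
\item[\rm(iii)] If $\sigma_+\rho^d\le cd^{-n}$, the LMIs \eqref{m1}--\eqref{m3} are feasible for $\gamma=Cd^{2n+1}\rho^{2d}$.
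If $\sigma_-\rho^d\ge Cd^n$, no linear causal controller achieves a finite level.
\end{enumerate}
In particular, if $\SD$ is fixed and $d\to\infty$, then $(\gamma_d^*)^{1/d}$ tends to $\rho^4$ when $\Omega>0$, and to $\rho^2$ when $\Omega=0$.
\end{thm}

\begin{remark}
In the first regime of {\rm(iii)}, \eqref{low1} shows that the LMI design is within a factor $Cd^{2n+1}$ of the best causal controller.
In the second regime, the LMIs of Theorem~\ref{t1} and of~\cite{ant} are infeasible at every level, while Algorithm~\ref{alg} still guarantees~\eqref{spec}.
\end{remark}

\section{Numerical Example}\label{s5}

The following example can be checked by hand.

\subsection{Setup}

Let $n=m=1$, $T=2$, and
\[
X_-=[0\ \ 1],\quad X_+=[1\ \ 2],\quad U_-^d=[1\ \ 0],\quad\Phi=\diag(\sigma^2,-I_2),\quad\sigma=0.05 .
\]
Then $\SD$ is the disc $(A-2)^2+(B-1)^2\le\sigma^2$.
Thus $\Omega=\sigma^2$, $G=I$, $\sigma_\pm=\sigma$, and $\rho=2.05$.
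All weights are equal to one.

\subsection{Comparison with Previous Work}

We apply Remark~\ref{r1}.
After eliminating $\omega$ and $F$, the conditions \eqref{b1}--\eqref{b3} become
\[
P_1>\sigma^2,\qquad P_t<1,\quad P_{t+1}>\sigma^2+\frac{4P_t}{1-P_t}\quad(1\le t\le d),
\]
together with $1+4/(P+1-\sigma^2)<1/P$ for $P=P_{d+1}$.
The last inequality means $P<0.2356\ldots$.
The recursion gives lower bounds for $P_1,\dots,P_5$ of approximately
\[
0.0025,\quad0.0125,\quad0.0532,\quad0.2274,\quad1.18 .
\]
Hence the data are quadratically informative at some level exactly for $d\le3$.
In particular, the condition of~\cite{ant} fails for every $d\ge4$.

The estimate~\eqref{lin} applies to the models $[2\ \ \beta]$ with $z_0=2$ and $\delta=0.05$.
It excludes all linear controllers once $2^{d+1}>40$, that is, for $d\ge5$.
On the other hand, $B\ne0$ throughout $\SD$.
By Theorem~\ref{t2}, $\gamma_d^*$ is finite for every $d$, and $(\gamma_d^*)^{1/d}\to2.05^4\approx17.66$.

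\section{Concluding Remarks}\label{s6}

We have characterized quadratic informativity for sub-optimal LQ control with a known input delay by a chain of small LMIs.
For general causal controllers under Assumption~\ref{a3}, we have determined when a finite cost can be guaranteed, and how this cost depends on the delay and on the uncertainty in the data.
The rate $\rho^{4d}$ arises because it takes one delay to observe the effect of an input, and a second one for the correction to reach the plant.

The bounds in Theorem~\ref{t2} still differ by a polynomial in $d$ and by the ratio of the two radii.
Closing these gaps and removing the need to know $\nu$ are left for future work.

\appendix

\section{Proof of Lemma~\ref{l1}}\label{appA}

Let $\varphi(X)=\sum_{s=0}^{d-1}|v_s|^2_{R_d-R_s}\ge0$.
Comparing the weights of each input shows that
\begin{equation}\label{phi}
|X|_Q^2+|KX|_R^2=|\xi|_H^2+\varphi(X^+)-\varphi(X).
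\end{equation}
With $V(X)=|X|_S^2+\varphi(X)$, the inequality~\eqref{diss} therefore becomes
\begin{equation}\label{V}
V(X^+)+\ell(\xi,\omega)<V(X).
\end{equation}

(Necessity)
For $0\le k\le d$, let $V_k(x,v_0,\dots,v_{k-1})$ be the minimum of $V$ over $v_k,\dots,v_{d-1}$.
These forms are positive definite, and the minimizers are linear in the remaining variables.
Evaluating~\eqref{V} at the minimizers gives, for $1\le k\le d$,
\begin{equation}\label{Vk}
V_{k-1}(x^+,v_1,\dots,v_{k-1})+\ell(\xi,\omega)<V_k(x,v_0,\dots,v_{k-1}).
\end{equation}
For $k=0$, the same evaluation gives~\eqref{b1}, where $|x|^2_{P^{-1}}=V_0(x)$ and $Fx$ is the minimizing $v_0$.

Define $P_t$ by $|x|^2_{P_t^{-1}}=V_{d+1-t}(x,0,\dots,0)$ for $1\le t\le d+1$.
Then \eqref{b2} is \eqref{V} at $X=0$, and \eqref{b3} is \eqref{Vk} with zero inputs.

For $0\le t\le d$, define
\[
b_t(x,v_t,\dots,v_{d-1})=V_{d-t}(x,v_t,\dots,v_{d-1})-\sum_{s=t}^{d-1}|v_s|^2_{\gamma I+R_d-R_s}.
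\]
With $\xi=(x,v_t)$ and $t<d$, the inequality~\eqref{Vk} reads
\begin{equation}\label{bt}
b_{t+1}(x^+,v_{t+1},\dots)+\ell_t(\xi,\omega)<b_t(x,v_t,\dots)+\gamma\|v_t\|^2 .
\end{equation}
Since $S<\gamma I$, we have $b_0<\gamma\|x\|^2$, so $b_0(0,\cdot)$ is negative definite.
Setting $x=0$, $v_t=0$, and $\omega=0$ in~\eqref{bt} shows inductively that every $b_t(0,\cdot)$ is negative definite.
The maximum of $b_t$ over the inputs is therefore attained.
It is a positive definite form in $x$, because it is at least $V_{d-t}(x,0,\dots,0)$.
Denote it by $|x|^2_{Y_t^{-1}}$ for $t\ge1$, so that $Y_d=P$.
For $t=0$, it is at most $\gamma\|x\|^2$.
Evaluating~\eqref{bt} at the maximizers of its left-hand side yields~\eqref{b4}.

\medskip

(Sufficiency)
Replace $Q$ by $Q+\varepsilon I$, with $\varepsilon>0$ so small that \eqref{b1}--\eqref{b4} remain valid.
Consider $x_{t+1}=\hat\Theta\xi_t+E\omega_t$ with $x_0=x$ and $v_d=u$, and define
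\[
f_k=\sum_{t=0}^{k-1}\ell(\xi_t,\omega_t)+|x_k|^2_{P^{-1}},\qquad k=d,\ d+1 .
\]
Summing~\eqref{b4} gives $f_d(X,\omega)-\varphi(X)<\gamma\|X\|^2$.
Thus $f_d$ is strictly concave in $\omega$, and $V(X)=\max_\omega f_d(X,\omega)$ is a quadratic form.
The matrix $S$ of $V-\varphi$ satisfies $S<\gamma I$.
Taking $\omega=0$ gives $|X|_S^2\ge\lambda\sum_{t<d}|\xi_t|_G^2$, so $S>0$.

Summing \eqref{b2} and \eqref{b3} gives $f_{d+1}(0,0,\omega)<0$.
Hence $f_{d+1}(X,u,\omega)$ is strictly concave in $\omega=(\omega_0,\dots,\omega_d)$.
It is strictly convex in $u$ because $G>0$.
It therefore has a unique saddle point $(u^*,\omega^*)$, which is linear in $X$.
Define $K$ by $u^*=KX$.
Let $x_d^*$ be the state at time $d$ under $\omega^*$; it does not depend on $u$.
For every $\omega_0$,
\begin{align*}
\ell(\xi_0,\omega_0)+V(X^+)&=\max_{\omega_1,\dots,\omega_d}f_{d+1}(X,u^*,\omega)\le f_{d+1}(X,u^*,\omega^*)\\
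&\le f_{d+1}(X,Fx_d^*,\omega^*)\le f_d(X,\omega_0^*,\dots,\omega_{d-1}^*)\le V(X),
\end{align*}
where the third inequality is~\eqref{b1}.
This is the nonstrict form of~\eqref{diss} for $Q+\varepsilon I$.
It implies~\eqref{diss} for $Q$ whenever $X\ne0$.
If $X=0$ and $\omega_0\ne0$, the first inequality above is strict.
This proves (a). \qed

\medskip

To compute $K$, write the stationarity conditions of $f_{d+1}$ with costates $\pi_t$ and $\omega_t=\alpha E\pi_{t+1}$:
\begin{equation}\label{kkt}
\begin{aligned}
x_{t+1}&=\hat\Theta\xi_t+\alpha\Omega\pi_{t+1}&&(0\le t\le d),\\
\pi_t&=[I\ \ 0]\big((H+\lambda G)\xi_t+\hat\Theta^\top\pi_{t+1}\big)&&(1\le t\le d),\\
0&=[0\ \ I]\big((H+\lambda G)\xi_d+\hat\Theta^\top\pi_{d+1}\big),&&\pi_{d+1}=P^{-1}x_{d+1}.
\end{aligned}
\end{equation}
Here $H$ is formed from $Q+\varepsilon I$.
This system is nonsingular because the saddle point is unique, and its solution gives $v_d=KX$.
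Its bandwidth is $O(n+m)$.
Solving the transposed system with $m$ right-hand sides thus gives $K$ in $O(d(n+m)^3)$ operations.

\section{Proof of Lemma~\ref{l2}}\label{appB}

Write $\tilde\Delta=\Theta-\tilde\Theta=[\Delta_A\ \Delta_B]$, so that $\|\tilde\Delta\|\le2\sigma_+\le C$.
The true model is a candidate in Step~3, with value at most $h^2$.
Hence $\|\tilde\Delta\xi_t\|\le2h$ for $d\le t<\tau$.

Let $\chi(z)=\det(zI-A)=\sum_{j=0}^n\chi_jz^j$ and $\adj(zI-A)=\sum_{j=0}^{n-1}D_jz^j$.
Define
\[
Z(z)=\Delta_A\adj(zI-A)B+\chi(z)\Delta_B=\sum_{j=0}^nZ_jz^j .
\]
Apply the identity $\chi(z)I=\adj(zI-A)(zI-A)$ to the state sequence, with $z$ as the forward shift.
This gives
\[
\sum_{j=0}^n\chi_j\tilde\Delta\xi_{t+j}=\sum_{j=0}^nZ_jv_{t+j}+\Delta_A\sum_{j=0}^{n-1}D_jw_{t+j}.
\]
For $1\le i\le m$ and $0\le k\le n$, take $t=d+i(n+1)-1-k$.
The window $[t,t+n]$ lies in $[d,\tau-1]$.
It contains only the $i$-th impulse, at time $t+k$.
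Thus $M$ times the $i$-th column of $Z_k$ has norm at most $Ch$, and $\|Z_k\|\le Ch/M$.

Put $F=F_\Theta$ and $A_F=A+BF$, and define
\[
\mathcal T(z)=\tilde\Delta\begin{bmatrix}(zI-A_F)^{-1}B\\I+F(zI-A_F)^{-1}B\end{bmatrix}
=\frac{Z(z)}{\chi(z)}\big(I+F(zI-A_F)^{-1}B\big).
\]
On the circle $|z|=1+\max(\|A\|,\|A_F\|)$, we have $|\chi(z)|\ge1$ and $\|(zI-A_F)^{-1}\|\le1$.
The second expression therefore gives $\|\mathcal T(z)\|\le Ch/M$ on this circle.
By the first expression, $\det(zI-A_F)\mathcal T(z)$ is a polynomial.
The maximum principle bounds it by $Ch/M$ on $|z|=1$, where $|\det(zI-A_F)|\ge(1-\theta)^n$ by~\eqref{unif}.
Hence the causal stable system $\mathcal T$ has $\ell_2$-gain at most $Ch/M$.

For $t\ge\tau$, let $r_t=v_t-Fx_t$.
Then $\|r_t\|\le C\|\xi_t\|$ and $x_{t+1}=A_Fx_t+Br_t+w_t$.
Let $\bar x$ solve $\bar x_{t+1}=A_F\bar x_t+w_t$ with $\bar x_\tau=x_\tau$.
By superposition,
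\[
\tilde\Delta\xi=\mathcal Tr+\tilde\Delta\begin{bmatrix}I\\F\end{bmatrix}\bar x ,
\]
where $\mathcal T$ starts from rest at time $\tau$.
By~\eqref{unif}, $\|\bar x\|_{[\tau,\infty]}\le C(\|x_\tau\|+h)$.
Taking norms on $[\tau,t_1]$ completes the proof. \qed

\end{document}
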